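# When is the average flatness of a variational landscape typical?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus are usually quantified by averaging over both the variational parameters and the random entangling gates, although the entangling gates of a given ansatz never change. We ask whether this double average describes an individual ansatz. We study local observables in circuits larger than their light cones, with entangling gates drawn from a 2-design and parameterized gates forming a one-qudit 2-design on every wire. The answer depends on the spatial dimension. In the 1D brickwork and in periodic 2D brickwork-type architectures, all but an exponentially small fraction of ansätze are flatter than the average by a factor exponential in the depth. This holds for every qudit dimension, under a nondegeneracy condition met by Haar and Clifford gates. In three or more dimensions the average is accurate at all depths, provided two invariants of the gates fluctuate weakly enough. This includes single-site observables with Haar gates on the diamond lattice at large qudit dimension. On the qubit butterfly, the single-site average is typical for Haar gates but exponentially too large for Clifford gates.

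## I. Introduction

A variational quantum algorithm minimizes $f(\theta)=\langle 0|U(\theta)^\dagger HU(\theta)|0\rangle$ over the parameters of a circuit. For unstructured circuits, $f$ often varies too little to be resolved by measurements, which is the barren plateau problem [3,4]. Napp [1] quantified this effect in a model with two kinds of gates: entangling gates $V$ drawn from a 2-design, and parameterized gates. Building on [2], he expressed $\mathbb E_V\mathbb E_\theta f_V^2$ through a classical random walk and took it as the measure of typical flatness. Averages of this kind have since been bounded for general layouts [5] and evaluated by tensor networks [6].

The two averages play different roles. An optimizer explores $\theta$, whereas $V$ is drawn once. The landscape it faces has flatness $\mathbb E_\theta f_V^2$, which is a random variable. By Markov's inequality this variable is rarely much larger than its mean. Second-moment calculations cannot tell whether it is usually much smaller.

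The closest earlier work is in many-body physics. Zhou and Nahum [7] used a nonrigorous replica calculation at large qudit dimension to map 1D entanglement growth to a directed polymer in a random medium. They found different typical and average rates. Nahum, Roy, Vijay and Zhou [8] conjectured a similar description of local correlators, and argued that above one dimension the relevant operators stay small. McCulloch [9] gives a polymer description for circuits with a conserved charge. For classical directed polymers, arbitrarily weak disorder separates typical from average behavior in one and two dimensions [10,11], but not in higher dimensions [12]. We know of no rigorous counterpart for variational landscapes, or for local expectation values in lattice Haar circuits.

In this work we prove such a counterpart for Napp's model with one-qudit 2-designs as parameterized gates. For local observables, we show the following.

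1. In the 1D brickwork and in 2D periodic architectures, the typical landscape is exponentially flatter than the average. This holds for all nondegenerate gate ensembles, including Haar gates on qubits.
2. In three or more dimensions the average is accurate at every depth if the disorder is weak.
3. Two 2-designs, which necessarily have the same average flatness, can have exponentially different typical flatness.

The polymer estimates adapt known methods. The main new work is to derive a polymer from the circuit without any small parameter, and to prove that its disorder does not cancel. Napp's random walk supplies the positivity needed for the latter step.

## II. Setup and notation

A *periodic architecture* in dimension $D$ has a qudit of dimension $q\ge2$ at each site of $\mathbb Z^D\times\{1,\dots,k\}$. Each layer is a translation-invariant perfect matching of the sites. The layers repeat with period $T$, their union is a connected graph, and consecutive layers have no pair in common. Layers are numbered backward from the measurement, so a circuit of depth $d$ applies layer $d$ first, to $|0\cdots0\rangle$. Our results apply to any finite circuit that contains the backward light cone of the observable.

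The square-lattice brickwork is one example. Another is the *diamond architecture*, in which layer $t$ pairs $(x,1)$ with $(x+\delta_t,2)$ and $\delta_t$ cycles through $0,e_1,\dots,e_D$. For $D=1,2,3$ this gives the brickwork on the chain, the honeycomb lattice and the diamond lattice.

Each pair receives an independent entangling gate from a 2-design $\nu$. Every wire segment, including inputs and outputs, carries parameterized gates that form a one-qudit 2-design when their angles are uniform. For qubits, successive rotations about $\hat x$, $\hat z$ and $(1,1,1)/\sqrt3$ suffice, because the Legendre values $P_1(0)$ and $P_2(1/\sqrt3)$ vanish. For larger $q$ one can use the construction in [14].

As in [1], write $H=\sum_{\mathbf x\neq\mathbf 0}c_{\mathbf x}M_{\mathbf x}$ in the generalized Pauli basis. For $A=\operatorname{supp}\mathbf x$, define

$$G_A(d)=\mathbb E_\theta\big|\langle0|U^\dagger M_{\mathbf x}U|0\rangle\big|^2,\qquad g_A(d)=\mathbb E_VG_A(d).$$

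The last parameterized gates remove all cross terms. Hence, for every $V$, we have $\mathbb E_\theta f_V=0$ and $\mathbb E_\theta f_V^2=\sum_{\mathbf x}|c_{\mathbf x}|^2G_{\operatorname{supp}\mathbf x}$. Napp studies $g_A$, and we study $G_A/g_A$.

Let $s_i$ swap two copies of site $i$, and put $\Pi_i=(qs_i-1)/(q^2-1)$. Write $s_B$ and $\Pi_A$ for products over sets of sites, so that

$$s_B=q^{-|B|}\sum_{A\subseteq B}(q^2-1)^{|A|}\,\Pi_A.\tag{1}$$

Let $\mathcal T_V$ be the two-copy Heisenberg action of a gate $V$, averaged over the one-qudit gates preceding it. Set $\lambda=2q/(q^2+1)<1$. The following facts are known [15,16], and we rederive them in Appendix A.

**Lemma 1.** *Let $V$ act on $\{i,j\}$. In the basis $\Pi_i,\Pi_j,\Pi_i\Pi_j$, the map $\mathcal T_V$ is a stochastic matrix. Write $\mathcal T_V\Pi_i=a\Pi_i+b\Pi_j+(1-a-b)\Pi_i\Pi_j$. Then $\mathcal T_V$ fixes $1$ and $s_is_j$, and*

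$$\mathcal T_Vs_i=\tfrac\lambda2(1-u-v)(1+s_is_j)+us_i+vs_j,\tag{2}$$

*where $u=a-\frac{1-a-b}{q^2-1}$ and $v=b-\frac{1-a-b}{q^2-1}$. The same holds with $i$ and $j$ exchanged. Under a 2-design, every entry of the stochastic matrix has positive mean, $\mathbb Ea=\mathbb Eb=1/(q^2+1)$, and $\mathbb Eu=\mathbb Ev=0$.*

We call $\sigma^2=\mathbb E(u^2+v^2)$ the *disorder* of $\nu$. We call $\nu$ *nondegenerate* if $(u,v)$ has a nonsingular covariance matrix. The identity and the swap give $(u,v)=(1,0)$ and $(0,1)$. Haar gates, and Clifford gates for prime $q$, are therefore nondegenerate.

Lemma 1 gives two expansions. The basis $\Pi_A$ gives a Markov chain $\xi_0=A,\xi_1,\dots$ on nonempty finite sets, which we call the *support chain*. Its transition probabilities $P^V$ depend on the gates, and

$$G_A(d)=\mathbf E^V\big[(q+1)^{-|\xi_d|}\big].\tag{3}$$

The basis $s_B$ gives a signed matrix $K_d^V$ for $d$ layers. Since $\mathcal T_V$ preserves the trace, the $\theta$-averaged output expectations satisfy

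$$\langle s_B\rangle-q^{-|B|}=K^V_d\phi(B),\qquad\phi(B)=1-q^{-|B|}.\tag{4}$$

In particular, $G_o(d)=\frac q{q^2-1}K^V_d\phi(\{o\})$ for a single site $o$. Since $\phi(\emptyset)=0$, we restrict $K^V_d$ to nonempty sets.

A set *cuts* a gate if it contains exactly one of its sites. After averaging over $V$, each cut gate adds its missing site or removes its present site, with weight $\lambda/2$ for either choice. Napp's biased walk $\Gamma$ makes the same moves forward in time, with probabilities $1/(q^2+1)$ and $q^2/(q^2+1)$. It initially contains each site independently with probability $1/(q+1)$. Theorem 1 of [1] states that at the output

$$g_A=\Pr[A\subseteq\Gamma].\tag{5}$$

Throughout, $c$ and $C$ are positive constants independent of the depth, and lattice distances use the supremum norm.

## III. Typical flatness in one and two dimensions

Our main result is proved in Appendices B and C.

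**Theorem 1.** *Consider the 1D brickwork or any periodic architecture with $D=2$. Let $q\ge2$ and let $\nu$ be nondegenerate. There is $\kappa>0$ such that, for every finite nonempty $A$ and all $d$,*

$$\mathbb E_V\big[(G_A(d)/g_A(d))^{1/4}\big]\le C_A\,e^{-\kappa d}.$$

The strategy in two dimensions is as follows. Sets with a long boundary or several distant parts have little weight in (4). The histories that dominate (3) therefore return often to a single site, and cutting them at these returns gives a directed polymer. Weighting $V$ by $G_A$ biases the gates along this polymer. In two dimensions the biased trail can be detected, so the mean comes from atypical gates.

The following consequences are proved in Appendix F.

**Corollary 1.** *In the setting of Theorem 1, let $H$ have $m$ terms whose supports have bounded diameter. With probability at least $1-Cme^{-\kappa d/2}$ over $V$,*

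$$\mathbb E_\theta\|\nabla f_V\|^2\le Ce^{-\kappa d}\;\mathbb E_V\mathbb E_\theta\|\nabla f_V\|^2.$$

**Corollary 2.** *In a circuit of Haar gates on these architectures, with no parameterized gates, every fixed $\mathbf x\ne\mathbf 0$ satisfies*

$$\mathbb E\,|\langle M_{\mathbf x}\rangle|^{1/2}\le Ce^{-\kappa d}\,\big(\mathbb E\,|\langle M_{\mathbf x}\rangle|^2\big)^{1/4}.$$

Thus a local expectation value is typically exponentially smaller than its root mean square.

## IV. Self-averaging in three or more dimensions

The variance of $G_A$ comes from gates cut by two independent copies of the expansion (4). For $D\ge3$ the copies meet rarely enough that weak disorder does not accumulate. Appendix D proves the following.

**Theorem 2.** *Let $D\ge3$.*

*(a) For every periodic architecture and every $q\ge2$ there is $\sigma_0>0$ such that, if $\sigma\le\sigma_0$, then $\operatorname{Var}_VG_A(d)\le C_A\,\sigma^2g_A(d)^2$ for all finite nonempty $A$ and all $d$.*

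*(b) On the diamond architecture with Haar gates and $q\ge q_0(D)$, we have $\operatorname{Var}_VG_o(d)\le C_D\,q^{-2}g_o(d)^2$ for every site $o$ and all $d$.*

Part (a) has examples on qubits. There are two-qubit gates with $u=v=0$ ([17]; see also Appendix E). Dressing one with random one-qubit gates gives a 2-design with $\sigma=0$. Mixing in a small proportion of Haar gates then gives a nondegenerate design with arbitrarily small $\sigma$. Theorems 1 and 2 give opposite conclusions for this same ensemble in different dimensions.

## V. Explicit rates for the butterfly architecture

In the butterfly architecture the sites are the strings in $\{0,1\}^d$, and layer $t$ pairs strings that differ in bit $t$. The light cone of a site is a tree, so $G_o$ obeys a recursion of the kind familiar from polymers and quantum circuits on trees [18]. We analyze it in Appendix E.

**Theorem 3.** *On the qubit butterfly, $g_o(d)=\Theta((2/5)^d)$ for every 2-design.*

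*(a) For Haar gates and every $\varepsilon>0$, there is $\delta>0$ such that $\Pr[\delta\le G_o/g_o\le1/\delta]\ge1-\varepsilon$ at every depth.*

*(b) For Clifford gates, $\mathbb E_V\sqrt{G_o/g_o}\le C\,(0.98)^d$.*

## VI. Discussion

The 2-design property determines the average flatness but not the typical flatness. When the entangling gates are known, sampling the support chain in (3) estimates the flatness of that particular ansatz to additive error. Each sample costs time linear in the number of gates, as in Napp's algorithm.

Summing many terms restores the average only at small depth. Let $H$ be a sum of $m$ Pauli operators on distinct sites. Since $G_i\le1$, and disjoint light cones are independent, $\operatorname{Var}\sum_iG_i\le Cd^D\sum_ig_i$. Also $g_i\ge e^{-Cd}$, so the average is accurate for $d\le c\log m$ and large $m$. In the setting of Theorem 1, it fails for $d\ge C\log m$ by the proof of Corollary 1.

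We have not estimated $\kappa$, and the results of [7,11] suggest that it is very small for Haar gates. We have not decided whether Haar gates on qubits are weakly disordered enough in three dimensions. Our results also do not cover depths at which the light cone wraps around a finite system.

## Appendix A: Proof of Lemma 1

The operator $\Pi_i$ is the average of $M_k\otimes M_k^\dagger$ over $k\neq0$. A one-qudit 2-design sends $M_k\otimes M_l^\dagger$ to $\delta_{kl}\Pi_i$ unless $k=l=0$.

Write $V^\dagger M_{\mathbf x}V=\sum_{\mathbf y}R_{\mathbf{xy}}M_{\mathbf y}$, where $R$ is unitary on the nonzero indices. The coefficient of $\Pi_{A'}$ in $\mathcal T_V\Pi_A$ is $\sum_{\operatorname{supp}\mathbf y=A'}|R_{\mathbf{xy}}|^2$, averaged over $\mathbf x$ with support $A$. These coefficients form a stochastic matrix. For a 2-design, $\mathbb E|R_{\mathbf{xy}}|^2=1/(q^4-1)$, which gives the stated means.

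Substituting $qs_i=1+(q^2-1)\Pi_i$ gives (2). Finally, $s_is_j$ commutes with two copies of any unitary on the pair. Multiplication by $s_is_j$ therefore commutes with $\mathcal T_V$, which gives the remaining claims. ∎

## Appendix B: A fractional-moment bound for directed polymers

The next lemma is a version of Lacoin's theorem [11] for steps of random duration. The proof follows his scheme of fractional moments, a quadratic test and coarse graining. Other extensions to polymers with a renewal structure appear in [13].

Let $\eta_{t,x}$ be i.i.d., for integers $t\ge0$ and $x\in\mathbb Z^D$. Fix $r$ and put $\Lambda_\ell=\{0\le t<\ell,\ |x|\le r\ell\}$. For $\ell\ge1$ and $|y|\le r\ell$, let $w(\ell,y)\ge0$ be a function of $\eta$ in $\Lambda_\ell$.

A *path* is a sequence of points $(t_k,x_k)$ with steps $(\ell_k,y_k)=(t_{k+1}-t_k,x_{k+1}-x_k)$. Its weight is the product of the $w(\ell_k,y_k)$, each evaluated in the environment shifted to $(t_k,x_k)$. Let $Z_n$ be the total weight of paths from $(0,0)$ that end at time $n$.

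**Lemma 2.** *Let $D\le2$. Suppose that $\mathbb Ew(\ell,y)$ is a probability distribution with an exponential tail in $\ell$. Suppose that some bounded mean-zero function $\omega_{t,x}=\omega(\eta_{t,x})$ satisfies*

$$\mu:=\sum_{\ell,y}\mathbb E\Big[w(\ell,y)\sum_{\Lambda_\ell}\omega_{t,x}\Big]\ne0.$$

*Then $\mathbb EZ_n^{1/2}\le Ce^{-cn}$.*

**Proof.** Define a *planted* law $\tilde{\mathbb P}$ as follows. Draw i.i.d. steps from $\mathbb Ew$, starting at $(0,x_0)$, and an independent environment $\eta^0$. Obtain $\eta$ by resampling each box $(t_k,x_k)+\Lambda_{\ell_k}$ with density $w(\ell_k,y_k)/\mathbb Ew(\ell_k,y_k)$. If a finite path has weight $W$, and the event $E$ depends only on times before its end, then

$$\mathbb E[W1_E]=\tilde{\mathbb P}(E,\text{ the walk begins with this path}).\tag{6}$$

Let $m_k$ be the sum of $\omega-\omega^0$ over box $k$. The triples $(\ell_k,y_k,m_k)$ are i.i.d., and $m_k$ has mean $\mu$. Let $\bar\ell$ be the mean duration and $\mathbf v$ the mean displacement divided by $\bar\ell$. Then $\hat x_k=x_k-\mathbf vt_k$ is a centered random walk.

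### 1. Detecting the planted path

We claim that for every $\varepsilon>0$ there are arbitrarily large $L$, and events $E$ depending on times $t<L$, with

$$\mathbb P(E)\le\varepsilon,\qquad\tilde{\mathbb P}(E^c)\le\varepsilon\quad\text{for all }|x_0|\le\sqrt L.\tag{7}$$

Fix $R,J\ge1$, and let $L\to\infty$ through multiples of $2^J$. The functions $\varphi_z(x)=\prod_i(1-|x_i-z_i|)_+$, for $z\in\mathbb Z^D$, sum to one. For a dyadic interval $I\subset[0,L)$ of length $2^{-j}L$, put $h_j=R\sqrt{2^{-j}L}$ and

$$\Xi(I,z)=\frac1L\sum_{t\in I,\,x}\varphi_z\Big(\frac{x-\mathbf vt}{h_j}\Big)\,\omega_{t,x}.$$

Our test statistic is

$$X=\sum_{j=1}^J2^j\sum_{(I,I')}\sum_{z,z'}\Xi(I,z)\,\Xi(I',z').$$

Here $(I,I')$ runs over the $2^{j-1}$ pairs of sibling intervals at level $j$, and $|z|\le3\cdot2^{j/2}$, $|z-z'|\le2$.

Under $\mathbb P$ we have $\mathbb E\Xi^2\le CR^24^{-j}$, and level $j$ has $O(4^j)$ terms. Both bounds use $D\le2$. Two distinct times determine the sibling pair that separates them, so each term is orthogonal to all but $O(1)$ others. Hence $\mathbb EX^2\le CR^4J$.

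Under $\tilde{\mathbb P}$, the first $L$ durations are at most $\log^2L$ with probability $1-o(1)$. Each box then has polylogarithmic volume, and the test function varies by $O(L^{-1/2}\log^2L)$ across it. At most two boxes straddle the ends of $I$. Therefore

$$\Xi-\Xi^0=\frac1L\sum_{t_k\in I}\varphi_z(\hat x_k/h_j)\,m_k+o(1).$$

Replacing $m_k$ by $\mu$ changes this by a martingale of variance $O(1/L)$. So, in probability and uniformly in $x_0$,

$$\Xi=\Xi^0+\mu\Omega+o(1),\qquad\Omega(I,z)=\frac1L\sum_{t_k\in I}\varphi_z(\hat x_k/h_j)\ge0.$$

The sum $\sum_z\Omega(I,z)$ is at most $2^{-j}$. By the law of large numbers it equals $2^{-j}/\bar\ell+o(1)$.

Expand $X=X_0+\mu X_1+\mu^2X_2+o(1)$. As above, $\tilde{\mathbb E}X_0^2\le CR^4J$. Given the walk, level $j$ of $X_1$ is centered, with variance at most $CR^2\sum_{I,z}\Omega(I,z)^2\le CR^22^{-j}$. Hence $\tilde{\mathbb E}X_1^2\le CR^2$.

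All terms of $X_2$ are nonnegative. Call a sibling pair *good* if the points $\hat x_k$ with $t_k\in I\cup I'$ have diameter at most $h_j$. By Kolmogorov's maximal inequality, each pair is good except with probability $C/R^2$. The same holds for the event $\max_{k\le L}|\hat x_k|\le2R\sqrt L$.

On that event, the restrictions on $z,z'$ omit no nonzero term of a good pair. Such a pair therefore contributes $2^{-j}/\bar\ell^2+o(1)$. The weights $2^{-j}$ of all pairs sum to $J/2$. By Markov's inequality, $X_2\ge J/(4\bar\ell^2)-o(1)$ except with probability $C/R^2+o(1)$.

Take $E=\{X\ge\mu^2J/(8\bar\ell^2)\}$. Choosing first $R$, then $J$, then $L$ large proves (7).

### 2. Coarse graining

Start paths from any probability distribution on $\{|x_0|\le\sqrt L\}$, and stop them at their first time $\tau\ge L$. Give a stopped path the label $(\tau,z)$ if its final $\hat x$ lies in $\sqrt L\,(z+[0,1)^D)$. Let $Y(\tau,z)$ be the total weight with this label.

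The overshoot satisfies $\tilde{\mathbb P}(\tau=L+s)\le\tilde{\mathbb P}(\ell>s)$. Doob's inequality for exponentials with parameter $L^{-1/2}$ gives $\tilde{\mathbb P}(\max_{k\le L}|\hat x_k|\ge h\sqrt L)\le Ce^{-h}$. Thus $\mathbb EY\le Ce^{-c(\tau-L+|z|)}$, uniformly in large $L$.

By (6), (7) and Cauchy–Schwarz,

$$\mathbb EY^{1/2}\le(\mathbb P(E)\,\mathbb EY)^{1/2}+(\mathbb E[Y1_{E^c}])^{1/2}\le2\sqrt\varepsilon.$$

Take the geometric mean of this bound and $\mathbb EY^{1/2}\le(\mathbb EY)^{1/2}$. For small $\varepsilon$ and large $L$, we obtain

$$\sum_{\tau,z}e^{\tau/L}\,\mathbb EY(\tau,z)^{1/2}\le C\varepsilon^{1/4}\le\tfrac12.\tag{8}$$

Now cut each path in $Z_n$ into blocks by repeating the stopping rule, recentering each time at a fixed lattice point of the cube reached. Group the paths by their label sequences, and use subadditivity of the square root.

Given earlier labels and the earlier environment, the normalized endpoint weights form a starting distribution to which (8) applies. The unfinished last block lasts less than $L$ and has conditional mean weight at most one. Summing over the number $k$ of complete blocks gives $\mathbb EZ_n^{1/2}\le e^{-(n-L)/L}\sum_{k\ge0}2^{-k}$. ∎

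## Appendix C: Relating $G_A$ to directed polymers (proof of Theorem 1)

### 1. Reduction to one site

Let $P$ be the averaged support chain over one period. Any one gate can move, add or remove a site while the others do nothing, provided its part of the support stays nonempty. By connectivity, $P^k(A,A')>0$ for any nonempty finite $A,A'$ and all large $k$.

Write $g_n=g_o(nT)$. It suffices to find $\rho>0$ with

$$\mathbb EG_o(nT)^{1/4}\le C\rho^{n/4}e^{-cn},\qquad g_n\ge c\rho^nn^{-1/2}.\tag{9}$$

Indeed, by (3), $G_o((n+k)T)$ is at least $P^V_{kT}(\{o\},A)$ times an independent copy of $G_A(nT)$. Hence $\mathbb EG_A(nT)^{1/4}\le C_A\,\mathbb EG_o((n+k)T)^{1/4}$. In the same way,

$$c_A\,g_{n-k}\le g_A(nT)\le C_A\,g_{n+k}.\tag{10}$$

This proves the theorem when $T$ divides $d$. For other depths, expand (3) over the first $d\bmod T$ layers. This gives $G_A/g_A\le C\sum_{A'}G'_{A'}/g'_{A'}$, where the sum is finite and the primes on $G,g$ refer to a cyclic shift of the architecture.

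### 2. One dimension

Let bond $x$ join sites $x-1$ and $x$, and let layer $t$ act on the bonds $x\equiv t\pmod2$. By nondegeneracy, some linear combination $\omega^*$ of $u,v$ has $\mathbb E\omega^*u=1$ and $\mathbb E\omega^*v=0$.

Attach to each gate in layers $2,4,\dots,2n-2$ a random sign $\eta$ with conditional mean $\varepsilon\omega^*(V)$, for a small $\varepsilon>0$. The signs are independent and uniform. Conditioning on them replaces $(u,v)$ by $(\varepsilon\eta,0)$ at these gates, and by $(0,0)$ at all others.

In (4), layer 1 turns $\{0\}$ into an interval with walls at bonds $0$ and $2$. In a marked layer, a wall stays with weight $u$, or moves by $\pm1$ with weight $\lambda(1-u)/2$ each. The next layer moves it again only if it has just moved. Its two-layer weights are therefore

$$k(\pm2)=\lambda^2(1-u)/4,\qquad k(0)=\lambda^2(1-u)/2+u.$$

The weight of a transition between nonempty intervals is the product of the two wall weights, with one exception. When walls at distance two both return to their positions, we must subtract $\lambda^4(1-u)(1-u')/16$, because walls that meet annihilate. For small $\varepsilon$, every transition weight lies between zero and the product. Hence

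$$\mathbb E[G_o(2n)\mid\eta]\le C\lambda^{4n}Z_{n-1}Z'_{n-1},$$

where $Z$ and $Z'$ are translates of the polymer with $w(1,y)=k(2y)/\lambda^2$.

Lemma 2 applies with $\omega=\eta$ and $\mu=\varepsilon(\lambda^{-2}-1)$. Jensen's inequality and Cauchy–Schwarz give $\mathbb EG_o(2n)^{1/4}\le C\lambda^n\,\mathbb EZ_{n-1}^{1/2}$.

With $u=0$, the walls are independent simple walks, each with weight $\lambda$ per step. They avoid each other for $2n$ steps with probability at least $cn^{-1/2}$. This proves (9) with $\rho=\lambda^4$.

### 3. Renewal structure for $D\ge2$

Let $K$ be the mean of $K_T^V$, a nonnegative matrix. Let $\|\cdot\|$ denote the largest absolute row sum, and put $\rho=\lim\|K^n\|^{1/n}$. Let $r$ bound the spread of the light cone in one period.

*Large sets are costly.* In the union of the matchings, a finite set $B$ has at least $c\sqrt{|B|}$ boundary edges, by the lattice isoperimetric inequality. During a period, each boundary edge is either cut at its turn or has had an endpoint changed by an earlier cut gate. A gate touches at most $2T$ edges, and each cut has total weight $\lambda$. Therefore

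$$K1(B)\le\lambda^{c\sqrt{|B|}}.\tag{11}$$

In particular $\rho<1$. Also $\rho>0$, because the support chain can stay at $\{o\}$.

*Spread-out sets are costly.* Take a large $L$, and choose $N=O(L^2)$ so that (11) is at most $\rho^{2L}$ when $|B|>N$. Let $\mathcal C$ be the family of nonempty sets of diameter at most $2rL(N+1)$. It is finite up to translation.

If $|B|\le N$, divide $B$ into clusters by linking sites within distance $2rL$. For $L$ periods the clusters evolve independently, each with total weight at most one. To end outside $\mathcal C$, at least two of them must survive. This has weight at most $N^2\|K^L\|^2=\rho^{2L}e^{o(L)}$.

Let $\tilde K$ be $K$ with its columns in $\mathcal C$ set to zero. For large $L$ we have shown that $\|\tilde K^L\|<\rho^L$. So $\tilde K$ has spectral radius $\tilde\rho<\rho$.

For $B\in\mathcal C$, equations (1), (4) and (10) give $K^n1(B)\le Cg_{n+k}$. Splitting at the first visit to $\mathcal C$ yields

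$$\|K^n\|\le\|\tilde K^n\|+C\sum_{j=1}^n\|\tilde K^{j-1}\|\,g_{n-j+k}.\tag{12}$$

Since also $g_n\le\|K^n\|$, the series $g(z)=\sum_n g_nz^n$ has radius of convergence exactly $1/\rho$.

*Generating functions.* For a bounded translation-invariant $\psi\ge0$, put $\hat\psi(z)=\sum_nz^nK^n\psi(\{o\})$. Work modulo translations, and define the finite matrix

$$M(z)=\sum_{n\ge1}z^n\,\tilde K^{n-1}K\big|_{\mathcal C\times\mathcal C}.$$

It is analytic for $|z|<1/\tilde\rho$. Splitting at visits to $\mathcal C$ gives

$$\hat\psi(z)=\sum_{B\in\mathcal C}Q_B(z)\sum_{n\ge0}z^n\tilde K^n\psi(B),\qquad Q_B=\big[(1-M)^{-1}\big]_{\{o\},B}.$$

Thus $\hat\psi$ is meromorphic in that disc. Put $Q=\sum_BQ_B$. If each $B\in\mathcal C$ has $K^k\psi(B)>0$ for some $k$, then

$$cQ(z)\le\hat\psi(z)\le CQ(z)\qquad(1\le z<1/\rho).\tag{13}$$

By (4), this applies to $g(z)$.

It also applies to $p(z)=\sum_np_nz^n$, where $p_n$ is the averaged probability that $\xi_{nT}$ is a translate of $\xi_0=\{o\}$. Indeed, by (1), $p=\hat\psi$, where $\psi(B)$ is $q^{1-|B|}$ times the number of translates of $o$ in $B$. Any set can grow until it contains such a site.

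*Returns of the support chain.* Say that the chain *returns* when it equals a translate of $\{o\}$ at the end of a period. For fixed $V$, let $\rho^\ell w(\ell,y)$ be the probability that the first return occurs after $\ell$ periods, at $o+y$. Let $h_n$ be the contribution to $G_o(nT)$ of histories with no return. Put

$$F(z)=\sum_{\ell,y}(\rho z)^\ell\,\mathbb Ew(\ell,y),\qquad h(z)=\sum_nz^n\,\mathbb Eh_n.$$

Then $p=1/(1-F)$ and $g=ph$.

Pringsheim's theorem says that a power series with nonnegative coefficients is singular at its radius of convergence. So $g$, and by (13) also $p$, has a pole at $1/\rho$. The meromorphic functions $F=1-1/p$ and $h=g/p$ remain bounded as $z\uparrow1/\rho$, so they are analytic there. By Pringsheim's theorem again, their series converge beyond $1/\rho$. Moreover $F(1/\rho)=1$.

Hence $\mathbb Ew$ is a probability distribution with an exponential tail, $\mathbb Eh_n\le C\rho^ne^{-cn}$, and the pole of $p$ is simple. Since $\mathbb Ew(1,0)>0$, the renewal theorem and (12) give

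$$c\rho^n\le g_n\le\|K^n\|\le C\rho^n.\tag{14}$$

### 4. The disorder does not cancel

Let $\eta_{t,x}$ list the gates of period $t$ in unit cell $x$. Choose a linear combination $\omega^*$ of $u,v$ with $\mathbb E\omega^*u=\mathbb E\omega^*v=1/2$. Fix a gate $e_*$ in layer 1, and let $\omega_{t,x}$ be $\omega^*$ evaluated at its translate. We show that $\mu\ne0$ by estimating

$$S(z)=\sum_nz^n\sum_{t<n,\,x}\mathbb E[\omega_{t,x}\,G_o(nT)]$$

in two ways.

First, splitting at returns gives $S=p^2F^\omega h+p\,h^\omega$. Here $F^\omega$ and $h^\omega$ are $F$ and $h$ with $\sum\omega$ inserted in the expectations. Both converge beyond $1/\rho$, and $F^\omega(1/\rho)=\mu$. If $\mu=0$, it follows that $S=O(p)$ as $z\uparrow1/\rho$.

Second, by (2), inserting $\omega^*$ at a gate $e=\{i,j\}$ annihilates $1$ and $s_is_j$. It sends both $s_i$ and $s_j$ to $\frac12(s_i+s_j)-\frac\lambda2(1+s_is_j)$.

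Treat $e$ as the last gate of its layer in forward time, and let $\Gamma$ be Napp's walk just before $e$. By (1) and (5), the averaged expectation of $s_B$ at that moment is $\mathbb E\prod_{l\in B}\chi_l$. Here $\chi_l=q$ if $l\in\Gamma$, and $\chi_l=1/q$ otherwise. Direct substitution gives

$$\tfrac12(\chi_i+\chi_j)-\tfrac\lambda2(1+\chi_i\chi_j)=(\lambda^{-1}-\lambda)\,1\{\Gamma\text{ cuts }e\}.$$

Every contribution is therefore nonnegative. If $e$ lies $t$ periods from the measurement, then

$$\mathbb E[\omega^*(V_e)\,G_o(nT)]\ge c\,\Pr[\Gamma\text{ cuts }e]\sum_{B\text{ cuts }e}K^t(\{o\},B)\,q^{-|B|}.$$

Let $\zeta(B)$ be $q^{-|B|}$ times the number of translates of $e_*$ cut by $B$. Let $y_m$ be the probability that $\Gamma$ cuts $e_*$ in its $m$th period, and put $y(z)=\sum_{m\ge1}y_mz^m$. Summing the last inequality gives $S\ge c\,\hat\zeta\,y$.

To bound the two factors, note that cuts propagate. Suppose that $e$ is cut and shares a site with a gate $e'$ of the next layer, in either direction of time. The other site of $e'$ is not in $e$. Whatever its status, one of the two outcomes at $e$ cuts $e'$. By connectivity, a cut anywhere can thus be passed, with weight or probability at least $c$, to a translate of $e_*$ a fixed number $k$ of periods later.

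Every nonempty finite set cuts some gate within one period. So (13) applies to $\zeta$, and $\hat\zeta\ge cp$.

Next, let $D_m$ be the expected number of sites of $\Gamma$ per unit cell after $m$ periods. Only cut gates change this number, so $D_{m-1}-D_m\le Cy_{m+k}$. Since $D_m\to0$,

$$g_n\le D_n\le C\sum_{m>n}y_m.$$

Because $1/\rho>1$, this gives $g(z)\le Cy(z)$ as $z\uparrow1/\rho$. Hence $S\ge cp^2$, which rules out $\mu=0$.

### 5. Two dimensions

Lemma 2 now applies to $w$. Split (3) at the last return, and apply Jensen's inequality to the gates after it. This gives

$$\mathbb EG_o(nT)^{1/2}\le\sum_{m\le n}\rho^{m/2}\,\mathbb EZ_m^{1/2}\,(\mathbb Eh_{n-m})^{1/2}\le C\rho^{n/2}e^{-cn}.$$

Together with (14) and Cauchy–Schwarz, this proves (9). ∎

## Appendix D: Proof of Theorem 2

We use the second-moment method of [12] in matrix form. Consider independent random matrices with means $K_1,K_2,\dots$. Let $\mathcal E_t$ be the mean tensor square of the $t$th matrix minus $K_t\otimes K_t$. Write $K_{s,t}=K_{s+1}\cdots K_t$, and let $|\mathcal E_t|$ be the entrywise absolute value.

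**Lemma 3.** *Suppose that $\varepsilon\le1/6$ and that, for all $s,m\ge0$,*

$$\|K_{s,s+m}\|\le C_0\rho^m,\qquad\big\|K_{s,s+m}^{\otimes2}\,|\mathcal E_{s+m+1}|\big\|\le\varepsilon\rho^{2m+2}(m+1)^{-3/2}.$$

*Apply the product of the first $n$ random matrices to a function bounded by one. Every entry of the result has variance at most $6\varepsilon C_0^2\rho^{2n}$.*

**Proof.** Expand $\prod_t(K_t^{\otimes2}+\mathcal E_t)$. The term with no $\mathcal E$ gives the squared mean. Since $\sum_{m\ge1}m^{-3/2}<3$, the terms with $j$ factors $\mathcal E$ have total norm at most $(3\varepsilon)^jC_0^2\rho^{2n}$. Sum over $j\ge1$. ∎

### 1. Part (a)

Take one period as a time step, and use the notation of Appendix C.3. The first hypothesis of Lemma 3 is (14). For a site $i$, put $\vartheta_i(B)=1\{i\in B\}/|B|$. We first prove that

$$K^m\vartheta_i(B)\le C\rho^m(m+1)^{-D/2}\quad\text{for all }i,B.\tag{15}$$

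For a large $\ell_0$, the steps $(\ell_0,0),(\ell_0,e_1),\dots,(\ell_0,e_D)$ all have positive probability under $\mathbb Ew$. This is because the support can grow, travel, and shrink to one site only in the last layer. Except with probability $Ce^{-cm}$, at least $cm$ steps before time $m$ have duration $\ell_0$.

Condition on the durations. A sum of $N$ i.i.d. lattice steps whose support affinely spans $\mathbb R^D$ has point probabilities $O(N^{-D/2})$. Therefore

$$P^m(\{o\},\{o+y\})\le C\rho^m(m+1)^{-D/2}.$$

Now let $B_1,B_2\in\mathcal C$ and $l\in B_2$. Compute the coefficient of $\Pi_l$ in the evolved $s_{B_1}$ in both bases, using (1). This gives

$$K^m(B_1,B_2)\le C\sum_{\emptyset\ne A\subseteq B_1}P^m(A,\{l\}).$$

By irreducibility of $P$, the right side is at most $C\rho^m(m+1)^{-D/2}$, uniformly over translates of $B_1$ and $B_2$.

Split a general trajectory at its first and last visits to $\mathcal C$. The outer parts, and trajectories that never visit $\mathcal C$, decay at a rate smaller than $\rho$. Since $\sum_y\vartheta_i(B'+y)\le1$ for every $B'$, summing over the position of the last visit proves (15).

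Next we bound $\mathcal E$. A gate contributes a covariance only if both copies cut it, and the entries of that covariance are at most $2\sigma^2$. Let $\bar K$ be obtained from $K$ by adding $(1-\lambda)/8$ to the weight of all four outcomes at each cut gate. For small $\sigma$, expanding gate by gate gives $|\mathcal E|\le C\sigma^2\bar K\otimes\bar K$.

A cut in $\bar K$ has total weight $(1+\lambda)/2<1$, so the proof of (11) gives $\bar K1(B)\le C/|B|$. Also, $\mathcal E$ vanishes on sets more than $2r$ apart. Hence

$$|\mathcal E|1(B,B')\le C\sigma^2\sum_{|i-i'|\le2r}\vartheta_i(B)\,\vartheta_{i'}(B').$$

By (14), (15) and $\sum_i\vartheta_i=1$, Lemma 3 applies with $\varepsilon=C\sigma^2$.

By (1) and (4), $G_A(nT)$ is a fixed linear combination of the $K^V_{nT}\phi(B)$ with $B\subseteq A$. By (10) and (14), $g_A(nT)\ge c_A\rho^n$. This proves (a) when $T$ divides $d$. For other depths, expand over the first $d\bmod T$ layers as in Appendix C.1. The finitely many coefficients are independent of the remaining layers and have variance $O(\sigma^2)$. ∎

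### 2. Part (b)

Here a time step is one layer, and constants depend only on $D$. We assume that $\lambda\le1/4$.

Let $k_t(B)$ be the number of gates of layer $t$ cut by $B$, with layer 0 defined by periodicity. Multiply the $(B,B')$ entry of the matrix of layer $t$ by $\lambda^{k_{t-1}(B)-k_t(B')}$. Let $K_t$ be the mean of the resulting matrix. It produces only sets with $k_t=0$, and

$$K_t1(B)\le\lambda^{k_{t-1}(B)+k_t(B)}.$$

Layers $t-1$ and $t$ together form infinite paths in the direction $\delta_t-\delta_{t-1}$. The exponent above is twice the number of maximal segments of $B$ on these paths, so it is at least two.

Call a state *thin* if it is a single gate of the layer just applied. Call a step between thin states *simple*. A simple step has two equally weighted displacements and total weight $\beta=\lambda^2/2$.

Suppose that a step has exponent two and produces a state that is not thin. That state has at least two gates on one path. They lie on different paths in the next direction, so the next exponent is at least four. Consequently, $j$ steps with no thin intermediate state have total weight at most

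$$\lambda^{3j-1}=2(2\lambda)^{j-1}\beta^j.\tag{16}$$

*Norms.* Let $W_m$ be the total weight of going from a thin state to a thin state in $m$ steps. It does not depend on the starting layer, since a lattice automorphism permutes the $D+1$ directions cyclically. It is supermultiplicative, so $\rho=\lim W_m^{1/m}$ satisfies $W_m\le\rho^m$ and $\beta\le\rho\le2\beta$.

Split a trajectory at its first and last thin states. Using (16) and $\beta^jW_{m-j}\le W_m$, we get $\|K_{s,s+m}\|\le CW_m$. Then $W_{jm}\le(CW_m)^j$ for all $j$, so $W_m\ge\rho^m/C$.

*Spreading.* For a gate $e$ of layer $t=s+m+1$, put $\vartheta_e(B)=1/k_t(B)$ if $B$ cuts $e$, and zero otherwise. We claim that

$$K_{s,s+m}\vartheta_e\le C\rho^m(m+1)^{-D/2}.$$

Put $\alpha=1/(3D+3)$. We may assume that $m\ge4/\alpha$. Sum (16) over the at most $2^{m+1}$ choices of thin times. Trajectories with more than $\alpha m$ nonsimple steps have total weight at most $2^{m+1}(2\beta)^m\lambda^{(\alpha m-2)/2}$. For large $q$ this is at most $2(\rho/2)^m$.

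Every other trajectory has at least $\alpha m$ simple steps in each direction. Group trajectories that differ only in the displacements of their simple steps. Within a group, the final set is translated by independent binomial amounts in directions that span $\mathbb R^D$. Each translation has probability $O(m^{-D/2})$, and $\sum_y\vartheta_e(B+y)\le1$. This proves the claim.

*Covariances.* After rescaling, the random part of (2) has absolute row sum at most $2(|u|+|v|)/\lambda$. Its covariance therefore has row sum at most $\varepsilon_1\lambda^2$, where $\varepsilon_1=8\sigma^2/\lambda^4$.

Suppose that $B$ and $B'$ cut $k$ and $k'$ gates of layer $t$, with $j$ in common. If $\varepsilon_1\le1$, then

$$|\mathcal E_t|1(B,B')\le\lambda^{\max(k,2)+\max(k',2)}\big((1+\varepsilon_1)^j-1\big)\le C\varepsilon_1\rho^2\sum_e\vartheta_e(B)\,\vartheta_e(B').$$

The last step uses $j=kk'\sum_e\vartheta_e(B)\vartheta_e(B')$ and $k2^k\lambda^{\max(k,2)}\le8\lambda^2$. Thus Lemma 3 applies with $\varepsilon=Cq^4\sigma^2$, when this is small.

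By (4), $G_o(d)$ is proportional to the rescaled product applied to $\lambda^{k_d}\phi\le1$ and evaluated at $\{o\}$. The mean of that quantity is at least $\frac34\beta W_{d-1}\ge c\rho^d$. Hence $\operatorname{Var}G_o\le Cq^4\sigma^2g_o^2$.

*Haar gates.* It remains to show that $\sigma^2=O(q^{-6})$. For unitary $M$, the map $V\mapsto V^\dagger MV/q$ is $(2/q)$-Lipschitz in the Hilbert–Schmidt norm. By Appendix A, $\sqrt a$ is a root mean square of norms of projections of such maps. So $\sqrt a$ is also $(2/q)$-Lipschitz, and $|\nabla a|^2\le16a/q^2$.

Haar measure on $\mathrm U(N)$ satisfies the Poincaré inequality $\operatorname{Var}F\le(C/N)\,\mathbb E|\nabla F|^2$ [19]. With $N=q^2$ and $\mathbb Ea\le q^{-2}$, this gives $\operatorname{Var}a=O(q^{-6})$. The same holds for $b$, and hence for $u$ and $v$. ∎

## Appendix E: Proof of Theorem 3

Below layer 1, the two sites of the top gate have disjoint light cones. Write $G_d=G_o(d)$ and $g_d=\mathbb EG_d$. By (3), $G_0=1/3$ and, in distribution,

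$$G_{d+1}=aG_d+bG_d'+(1-a-b)\,G_dG_d',\tag{17}$$

where $G_d'$ is a copy of $G_d$ and the three ingredients $G_d$, $G_d'$, $(a,b)$ are independent. Thus $g_{d+1}=\frac25g_d+\frac35g_d^2$. This gives first $g_d\le\frac13(3/5)^d$, and then $g_d=\Theta((2/5)^d)$.

Under $\mathrm{SU}(4)/\{\pm1\}\cong\mathrm{SO}(6)$, the traceless observables transform as $\Lambda^2\mathbb R^6$. The observables of the two individual qubits span $\Lambda^2\mathbb R^3$ and $\Lambda^2(\mathbb R^3)^\perp$. Let $x_1,x_2,x_3$ be the squared singular values of the upper left $3\times3$ block of the orthogonal matrix. Then

$$a=\tfrac13\sum_{i<j}x_ix_j,\qquad b=\tfrac13\sum_{i<j}(1-x_i)(1-x_j).$$

The values $\frac12$ and $\frac12\pm\sqrt{3/20}$ give $a=b=1/5$. This is a gate with $u=v=0$, as used in Section IV.

**(a)** The quantity $a$ is an average of three variables distributed as $\|\pi o_1\wedge\pi o_2\|^2$. Here $o_1,o_2$ is a random orthonormal pair and $\pi$ projects onto $\mathbb R^3$. By Gram–Schmidt, each variable is a product of independent $\mathrm{Beta}(\frac32,\frac32)$ and $\mathrm{Beta}(1,\frac32)$ variables. By convexity,

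$$\mathbb Ea^2=\mathbb Eb^2\le\tfrac5{16}\cdot\tfrac8{35}=\tfrac1{14}.$$

Let $r_d=(\mathbb EG_d^2)^{1/2}$, so that $r_d\le\sqrt{g_d}\to0$. Minkowski's inequality in (17) gives

$$r_{d+1}\le(r_d^2/7+g_d^2)^{1/2}+r_d^2\le(7^{-1/2}+r_d)\,r_d+g_d.$$

Since $7^{-1/2}<2/5$, we get $r_d\le Cg_d$. The Paley–Zygmund inequality then gives $\Pr[G_d\ge g_d/2]\ge c$.

Iterating (17) bounds $G_d$ below by a linear combination of $2^k$ independent copies of $G_{d-k}$. The coefficients are almost surely positive, and their law does not depend on $d$. Some copy is at least $g_d/2$ except with probability $(1-c)^{2^k}$. Choosing $k$ large and then $\delta$ small proves the lower bound for $d>k$. The finitely many smaller depths are covered by $G_d>0$. The upper bound is Markov's inequality.

**(b)** A uniform Clifford gate acts on $\mathbb R^6$ by a signed permutation whose underlying permutation is uniform. The number of $x_i$ equal to one is $3,2,1,0$ with probabilities $\frac1{20},\frac9{20},\frac9{20},\frac1{20}$, and the other $x_i$ vanish. Thus

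$$\mathbb E(\sqrt a+\sqrt b)=\gamma:=(1+3\sqrt3)/10.$$

By (17), $m_d=\mathbb E\sqrt{G_d}$ satisfies $m_{d+1}\le(\gamma+m_d)\,m_d$. Since $m_d\le\sqrt{g_d}$ is summable, $m_d\le C\gamma^d$. Finally, $\gamma/\sqrt{2/5}<0.98$. ∎

## Appendix F: Proofs of corollaries

**Corollary 1.** Theorem 1 and Markov's inequality give $\Pr[G_A>e^{-2\kappa d}g_A]\le C_Ae^{-\kappa d/2}$. There are finitely many supports of bounded diameter up to translation. A union bound therefore gives, with the stated probability,

$$\mathbb E_\theta f_V^2\le e^{-2\kappa d}\,\mathbb E_V\mathbb E_\theta f_V^2.$$

Each Fourier mode of $f_V$ has bounded integer frequencies and involves only the $O(d^{D+1})$ parameters of one light cone. The constant mode vanishes. By Parseval's identity, as in Lemma 1 of [1],

$$\mathbb E_\theta f_V^2\le\mathbb E_\theta\|\nabla f_V\|^2\le Cd^{D+1}\,\mathbb E_\theta f_V^2.$$

Combining the two displays proves the claim. ∎

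**Corollary 2.** Inserting one-qudit gates does not change the law of a Haar circuit. Hence $\mathbb E|\langle M_{\mathbf x}\rangle|^2=g_A$, and Jensen's inequality over $\theta$ gives $\mathbb E|\langle M_{\mathbf x}\rangle|^{1/2}\le\mathbb E_VG_A^{1/4}$. Apply Theorem 1. ∎

## References

[1] J. C. Napp, *Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze*, arXiv:2203.06174.

[2] A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brandão, PRX Quantum **3**, 010333 (2022).

[3] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Nat. Commun. **9**, 4812 (2018).

[4] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Nat. Commun. **12**, 1791 (2021).

[5] H.-K. Zhang, S. Liu and S.-X. Zhang, *Absence of barren plateaus in finite local-depth circuits with long-range entanglement*, arXiv:2311.01393.

[6] P. Braccia, P. Bermejo, L. Cincio and M. Cerezo, *Computing exact moments of local random quantum circuits via tensor networks*, arXiv:2403.01706.

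[7] T. Zhou and A. Nahum, *Emergent statistical mechanics of entanglement in random unitary circuits*, arXiv:1804.09737.

[8] A. Nahum, S. Roy, S. Vijay and T. Zhou, *Real-time correlators in chaotic quantum many-body systems*, arXiv:2205.11544.

[9] E. McCulloch, *KPZ superdiffusion of local correlators in diffusive random quantum circuits*, arXiv:2608.06459.

[10] F. Comets and V. Vargas, ALEA **2**, 267 (2006).

[11] H. Lacoin, *New bounds for the free energy of directed polymers in dimension 1+1 and 1+2*, Commun. Math. Phys. **294**, 471 (2010).

[12] J. Z. Imbrie and T. Spencer, J. Stat. Phys. **52**, 609 (1988); E. Bolthausen, Commun. Math. Phys. **123**, 529 (1989).

[13] D. Ioffe and Y. Velenik, *Stretched polymers in random environment*, in *Probability in Complex Physical Systems* (Springer, 2012); N. Zygouras, Ann. Inst. H. Poincaré Probab. Stat. **49**, 753 (2013).

[14] E. Bannai, Y. Nakata, T. Okuda and D. Zhao, *Explicit construction of exact unitary designs*, Adv. Math. **405**, 108457 (2022).

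[15] R. Oliveira, O. C. O. Dahlsten and M. B. Plenio, Phys. Rev. Lett. **98**, 130502 (2007).

[16] X. Gao et al., PRX Quantum **5**, 010334 (2024); B. Ware et al., *A sharp phase transition in linear cross-entropy benchmarking*, arXiv:2305.04954.

[17] L. Kong, Z. Li and Z.-W. Liu, *Convergence efficiency of quantum gates and circuits*, arXiv:2411.04898.

[18] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988); A. Nahum, S. Roy, B. Skinner and J. Ruhman, PRX Quantum **2**, 010352 (2021).

[19] E. S. Meckes and M. W. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. **18**, no. 78 (2013).
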